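# Counting Negative Gradient Products Under Gaussian Noise: A Sharp Stable-Rank Threshold for Adaptive Fastest-$k$ SGD at Small Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive fastest-$k$ stochastic gradient descent (SGD) decides when to wait for more workers by counting how often consecutive gradients have a negative inner product. At stationarity this product has a negative mean. We ask whether it is also negative most of the time. We study smooth strongly convex losses with Lipschitz Hessian, nondegenerate additive Gaussian gradient noise, and sufficiently small step sizes. Even in this symmetric setting the answer can be no. We characterize the noise covariances for which the counter's leading-order drift has the intended sign for every Hessian. Stable rank at least $2$ is sufficient, and so is condition number at most $\kappa^\star\approx16.5$. Both constants are sharp. Replacing the sign by another odd monotone function of the cosine does not remove the failure. For a large threshold or burn-in, within a stated range, we also find the limiting law of the first switching time and the probability that the master never switches. Finally, we show that adding two disjoint inner products before taking the sign gives the intended drift for every loss and covariance in this class.

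## I. Introduction

We consider a master who minimizes a loss $F:\mathbb R^d\to\mathbb R$ with the help of $n$ workers, some of whom may straggle. In fastest-$k$ SGD, the master averages the first $k$ partial gradients that arrive at iteration $j$ into an estimate $\hat g_j$ and sets
$$
w_{j+1}=w_j-\eta\,\hat g_j .\tag{1}
$$
A small $k$ makes iterations short, and a large $k$ lowers the error floor. Kas Hanna, Bitar, Parag, Dasari and El Rouayheb [1] proposed raising $k$ whenever the iterates become stationary. Their algorithm keeps a counter that gains one when $\langle\hat g_j,\hat g_{j+1}\rangle<0$ and loses one otherwise. It raises $k$ when the counter exceeds a threshold.

This test is motivated by the *mean* of the inner product, which is negative at stationarity. However, the drift of the counter is decided by the *median*. One expects the two to agree in sign for Gaussian noise, which is symmetric and light-tailed. We show that they need not agree, and we determine when they do.

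The reason is geometric. The noise moves $w_j$ away from the optimum, and the Hessian turns this displacement into a slowly varying gradient. Part of that gradient can lie in directions that carry little noise. This part adds a small but persistent positive term to the inner product. The negative term that dominates the mean is large mainly when the noise is large, and then it seldom changes the sign.

### A. Related work

*1) Distributed SGD:* Fastest-$k$ SGD with fixed $k$ is studied in [3], [4]. The counter was introduced as a heuristic in [1] and tested further in [2]. Neither work analyzes it. Egger et al. [5] note that Pflug-type tests are sensitive to the step size and use a different diagnostic.

*2) Single-node SGD:* Signs of consecutive products drive the step-size rules of Kesten [6] and of Delyon and Juditsky [7]. The cosine of consecutive gradients drives a normalized rule in [8]. Pflug's test [9] sums the inner products themselves, and Chee and Toulis [10] give conditions under which it terminates.

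The closest work is that of Pesme, Dieuleveut and Flammarion [11]. They prove that the stationary mean of the product is negative for general smooth strongly convex losses. For quadratics started near stationarity, they also show that the sum is uninformative until order $\eta^{-2}$ iterations. Our drift formula is a weighted version of their expansion of the mean, and the weights can reverse its sign. Other diagnostics use split threads [12] or coupled runs [13].

We use the standard small-step expansion of the stationary covariance [14]. The inequality behind Theorem 1 is a matrix extension of Karamata's bound on $\mathbb EX\,\mathbb EY/\mathbb E[XY]$ [15].

### B. Our contributions

For additive Gaussian noise and small step sizes, we obtain the following results.

- We give an exact criterion on the noise covariance for the counter's leading-order drift to be positive for all Hessians. It yields sharp thresholds on the stable rank and on the condition number.
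- We show that every odd monotone score of the cosine fails for some noise, unless the Hessian is a multiple of the identity.
- We derive the limiting law of the first switching time, for a large threshold or burn-in within a stated range.
- We give a modified sign counter whose leading-order drift is always positive.

To our knowledge, neither the reversal under Gaussian noise nor a criterion for it has been given before.

## II. Preliminaries

Throughout, $d\ge2$. The loss is twice differentiable, satisfies $cI\preceq\nabla^2F\preceq LI$ with $c>0$, and has a Lipschitz Hessian. Its minimizer is $w^\star$, and $H=\nabla^2F(w^\star)$.

Each worker returns $\nabla F(w_j)$ plus $\mathcal N(0,\Sigma)$ noise, where $\Sigma\succ0$. The noises are independent across workers and iterations, and independent of the response times. Hence
$$
\hat g_j=\nabla F(w_j)+\xi_j,\qquad \xi_j\sim\mathcal N(0,\Sigma/k).\tag{2}
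$$
This is the Gaussian case of the noise model behind the error bound in [1]. It is exact for linear regression with a common design and fresh Gaussian label noise. If the label variances may differ between rows, every pair $(H,\Sigma)$ arises in this way. The model does not cover the sampling noise of a fixed finite partition of the data.

We call a value of $k$ a *level*. The algorithm of [1] leaves a level once more than $b$ iterations have been spent there (the burn-in) and the counter exceeds $h$ (the threshold), where $h,b\ge0$. It then resets the counter. At a fixed level and for $\eta\le1/L$, the iterates have a stationary law $\pi$. The following known result motivates the test. We do not use it in our proofs.

**Proposition 1** (Mean at stationarity [11]). *If in addition $F$ has bounded continuous derivatives of orders two to five, then*
$$
\mathbb E_\pi\langle\hat g_0,\hat g_1\rangle=-\frac{\eta}{2k}\operatorname{tr}(H\Sigma)+O(\eta^{3/2}).
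$$

We consider counters that subtract a *score* $T$ at each update. The score depends on $p$ disjoint pairs of consecutive gradients and is of one of two types.

- An *angle score* has $p=1$ and $T=f(\cos\angle(\hat g_0,\hat g_1))$. Here $f:[-1,1]\to[-1,1]$ is odd, nondecreasing, and not constant on $(-1,1)$. The counter of [1] uses the *sign score* $f=\operatorname{sign}$.
- The *paired score* has $p=2$ and $T=\operatorname{sign}(\langle\hat g_0,\hat g_1\rangle+\langle\hat g_2,\hat g_3\rangle)$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma$. Its condition number is $\kappa=\sigma_1/\sigma_d$, and its stable rank is $r=\sum_i\sigma_i^2/\sigma_1^2$.

## III. Theoretical Analysis

All proofs are in Section V. Let $V$ solve $HV+VH=\Sigma$. For independent $\mathcal N(0,\Sigma)$ vectors $g_0,\dots,g_{2p-1}$, put
$$
M=\sum_{i=0}^{p-1}\Sigma^{-1}\,\mathbb E\big[T(g_0,\dots,g_{2p-1})\,g_{2i}g_{2i+1}^\top\big]\,\Sigma^{-1},
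$$
$$
\beta=\operatorname{tr}(H\Sigma M)-\operatorname{tr}(HVHM).\tag{3}
$$
Scaling $\Sigma$ does not change $\beta$, so all levels share the same $\beta$.

**Lemma 1** (Drift of the counter). *At every level,*
$$
\mathbb E_\pi[-T]=\eta\beta+O(\eta^{3/2}).
$$
*For all small enough $\eta$, a counter kept at one level tends almost surely to $+\infty$ if $\beta>0$ and to $-\infty$ if $\beta<0$, from any starting point. The matrix $M$ is diagonal in an eigenbasis of $\Sigma$. For the sign score and the paired score, its entries are*
$$
m_i=\frac{2p}{\pi}\int_0^\infty\frac{\varphi(t)^p}{1+\sigma_i^2t^2}\,dt,\qquad\varphi(t)=\prod_{l=1}^d(1+\sigma_l^2t^2)^{-1/2}.\tag{4}
$$

If $M$ were the identity, (3) would equal $\frac12\operatorname{tr}(H\Sigma)$, as in Proposition 1. Instead, (4) gives $m_1\le\dots\le m_d$, so taking signs puts extra weight on the quiet directions. Write $\nu=m_d/m_1$, which depends only on $\Sigma$ and the score.

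**Theorem 1** (Exact criterion). *For the sign score, $\beta>0$ for every $H\succ0$ if and only if*
$$
(\sqrt\kappa-\sqrt2)(\sqrt\nu-\sqrt2)\le1.\tag{5}
$$
*If (5) fails, then $\beta<0$ for some $H\succ0$.*

**Corollary 1** (Sharp thresholds). *For the sign score, the following hold.*

1. *If $r\ge2$, then $\beta>0$ for every $H$. For each $r\in(1,2)$ there is a pair $(H,\Sigma)$ in dimension three with stable rank $r$ and $\beta<0$.*
2. *There is a constant $\kappa^\star\approx16.5$ such that $\kappa\le\kappa^\star$ implies $\beta>0$ for every $H$, in every dimension. For each $\kappa>\kappa^\star$ there is a pair in dimension two with condition number $\kappa$ and $\beta<0$.*
3. *If $H$ and $\Sigma$ commute, then $\beta>0$.*

**Example 1** (Negative mean and positive median). Let $d=2$ and $\Sigma=\operatorname{diag}(1,\epsilon)$. The Cayley–Hamilton theorem gives $HVH=(H\Sigma H+\det(H)\Sigma)/(2\operatorname{tr}H)$, and therefore
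$$
2\beta=H_{11}m_1+\epsilon H_{22}m_2-(1-\epsilon)(m_2-m_1)\frac{H_{12}^2}{\operatorname{tr}H}.\tag{6}
$$
Take $\epsilon=0.01$ and the quadratic loss with $H=\begin{pmatrix}1&2\\2&5\end{pmatrix}$. Evaluating (4) gives $m_1\approx0.636$, $m_2\approx3.178$ and $\beta\approx-0.441$. To first order in $\eta$, the stationary inner product at $k=1$ has mean $-0.525\,\eta$, yet it is positive with probability about $\frac12+0.22\,\eta$.

A stable rank below $2$ is not exotic. The features in the experiments of [1] are uniform on $\{1,\dots,10\}^{100}$, and their second-moment matrix has stable rank below $1.001$. The labels there have constant variance, so the population noise covariance at the optimum is proportional to the Hessian. The Gaussian idealization of that experiment is thus covered by part 3 of the corollary.

One might try to avoid the failure by using the cosine itself, or by ignoring angles close to a right angle. Neither change is enough.

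**Theorem 2** (Every angle score can fail). *For every angle score and every $H\succ0$ that is not a multiple of the identity, there is a $\Sigma\succ0$ with $\beta<0$.*

We now translate the drift into the behavior of the algorithm. Fix the first level $k$ and a starting point $w_0\ne w^\star$. Let $w(t)$ solve $\dot w=-\nabla F(w)$ with $w(0)=w_0$. For independent $\xi,\xi'\sim\mathcal N(0,\Sigma/k)$, define
$$
\psi(u)=\mathbb E\operatorname{sign}\langle u+\xi,u+\xi'\rangle,\qquad a=\int_0^\infty\psi(\nabla F(w(t)))\,dt.
$$
The transient phase leaves the counter with a deficit of about $a/\eta$.

**Theorem 3** (First switching time). *Let $\tau$ be the number of iterations before the algorithm of [1] first raises $k$. Let $\eta\to0$ with $\max(h,b)\to\infty$, $\eta h\to0$ and $\eta^2b\to0$. Then $0<a<\infty$, and*
$$
\eta^2\tau\ \Rightarrow\ \inf\{t\ge0:B_t+\beta t=a\}\quad\text{in }[0,\infty],
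$$
*where $B$ is a standard Brownian motion. If $\beta<0$, then*
$$
\Pr(\tau=\infty)\to1-e^{-2|\beta|a}.
$$
*Moreover, $a\ge(1-o(1))L^{-1}\ln\|w_0-w^\star\|$ as $\|w_0\|\to\infty$.*

Thus, when $\beta<0$, the limiting probability of ever adapting decays at least polynomially in the initial distance. When $\beta>0$, the first switch occurs after order $\eta^{-2}$ iterations, with an inverse Gaussian limit. For comparison, the bound-optimal policy of [1] first switches after order $\eta^{-1}\ln(1/\eta)$ iterations.

## IV. Adaptive Fastest-$k$ SGD with a Paired Counter

Corollary 1 suggests a repair. A sum of two disjoint inner products is a single inner product in $\mathbb R^{2d}$, with noise covariance $\Sigma\oplus\Sigma$. That matrix always has stable rank at least $2$.

**Algorithm 1** (Paired counter). At each level, set the counter to zero and repeat the following steps.

1. Perform four iterations of (1), obtaining $\hat g_j,\dots,\hat g_{j+3}$.
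2. Add one to the counter if $\langle\hat g_j,\hat g_{j+1}\rangle+\langle\hat g_{j+2},\hat g_{j+3}\rangle<0$. Otherwise subtract one.
3. If the counter exceeds $h$, more than $b$ iterations have been spent at this level, and a higher level remains, move to the next level.

The algorithm needs no additional gradients and no knowledge of $H$ or $\Sigma$.

**Theorem 4** (Two products suffice). *The paired score has $\beta>0$ for all $H,\Sigma\succ0$. Hence, for $\eta$ below a positive constant depending on $F$, $\Sigma$ and $n$, Algorithm 1 reaches its last level almost surely, for all $h$, $b$ and $w_0$. At each fixed $w\ne w^\star$, the expected increment of its counter has a negative limit as $\eta\to0$.*

In Example 1, the paired score has $m_1=(1+2\epsilon)/(1+\epsilon)^2$ and $m_2=(2+\epsilon)/(1+\epsilon)^2$. Then (6) gives $\beta\approx0.229$ in place of $-0.441$.

Theorem 4 corrects the direction of the drift. We do not claim that it removes the delay described in Theorem 3.

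## V. Proofs

At a fixed level we absorb the factor $1/k$ into $\Sigma$. Write $x=w-w^\star$. Constants $C$ and $O(\cdot)$ terms do not depend on $\eta$, which is taken small.

### A. Proof of Lemma 1

*The stationary chain.* The map $w\mapsto w-\eta\nabla F(w)$ is $(1-\eta c)$-Lipschitz and fixes $w^\star$. Iterating from the remote past therefore defines a stationary solution $\tilde w_j$ as a function of $(\xi_i)_{i<j}$. This solution is ergodic, also when sampled every four steps. Expanding (1) gives
$$
\mathbb E\|x_{j+1}\|^2\le(1-\eta c)\mathbb E\|x_j\|^2+C\eta^2,
$$
$$
\mathbb E\|x_{j+1}\|^4\le(1-\eta c)\mathbb E\|x_j\|^4+C\eta^2\mathbb E\|x_j\|^2+C\eta^4.
$$
Consequently,
$$
\mathbb E\|x_j\|^2\le(1-\eta c)^j\|x_0\|^2+C\eta,\qquad\mathbb E_\pi\|x\|^4=O(\eta^2).\tag{7}
$$
Put $u=\nabla F(w)=Hx+O(\|x\|^2)$. Stationarity of the second moment gives $\mathbb E_\pi[xu^\top+ux^\top]=\eta(\Sigma+\mathbb E_\pi uu^\top)$. Inverting the map $W\mapsto HW+WH$, we obtain
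$$
\mathbb E_\pi xx^\top=\eta V+O(\eta^{3/2}).\tag{8}
$$

*The score at a given point.* Let $\Psi(w)=\mathbb E[T\mid w_0=w]$. Let $\mathbb E_0$ denote expectation over independent $\mathcal N(0,\Sigma)$ vectors $g_0,\dots,g_{2p-1}$. Set $w_j=w-\eta\sum_{i<j}g_i$ and $u_j=\nabla F(w_j)$. A change of density gives
$$
\Psi(w)=\mathbb E_0[Te^\ell],\qquad\ell=\sum_j\Big(g_j^\top\Sigma^{-1}u_j-\tfrac12u_j^\top\Sigma^{-1}u_j\Big).
$$
Negating the first vector of every pair negates $T$, whereas negating both vectors of one pair preserves $T$. Hence $\mathbb E_0T=0$ and $\mathbb E_0[Tg_j]=0$. Also $\mathbb E_0[Tg_ig_j^\top]=0$ unless $i$ and $j$ form a pair. Negating one eigencoordinate in all the vectors preserves $T$, so $M$ is diagonal.

Suppose that $\|x\|\le1$, and put $G=1+\sum_j\|g_j\|$. Then $|\ell|\le C(\|x\|+\eta G)G$, and
$$
u_j=u-\eta H\sum_{i<j}g_i+O\big(\eta G(\|x\|+\eta G)\big).
$$
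With $\ell_1=\sum_jg_j^\top\Sigma^{-1}u$, Taylor's formula yields
$$
e^\ell=1+\ell_1+\tfrac12\ell_1^2-p\,u^\top\Sigma^{-1}u-\eta\sum_{i<j}g_j^\top\Sigma^{-1}Hg_i+R,
$$
where $|R|\le C(\|x\|^3+\eta\|x\|+\eta^2)G^6e^{CG+C\eta G^2}$. The factor involving $G$ has bounded expectation for small $\eta$. Using the symmetries above, we get
$$
\Psi(w)=x^\top HMHx-\eta\operatorname{tr}(H\Sigma M)+O(\|x\|^3+\eta\|x\|+\eta^2).\tag{9}
$$
This also holds for $\|x\|>1$, because $|\Psi|\le1$. Averaging (9) with (7) and (8) proves the drift formula.

For later use, differentiating the density gives
$$
\nabla\Psi(w)=\mathbb E_0\Big[Te^\ell\sum_j\nabla^2F(w_j)\Sigma^{-1}(g_j-u_j)\Big].
$$
This is bounded, since each $g_j-u_j$ is $\mathcal N(0,\Sigma)$ under the tilted law. For $\|x\|\le1$, replace $e^\ell$ by $1$, the Hessians by $H$, and $u_j$ by $0$. The error is $O(\|x\|+\eta)$ and the remaining expectation is zero. Thus
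$$
\|\nabla\Psi(w)\|\le C\min(1,\|x\|+\eta).\tag{10}
$$

*Almost sure behavior.* The law $\pi$ has a positive density, and from any start the iterate has a density after one step. From then on, the law of the path is absolutely continuous with respect to the stationary one. By the ergodic theorem, the average increment of the counter converges almost surely to $\mathbb E_\pi[-T]$. For small $\eta$, this has the sign of $\beta$ whenever $\beta\neq0$.

*The integral formula.* For the two sign-based scores, $T=\operatorname{sign}Q$ under $\mathbb E_0$. Here $Q$ is a sum of $p$ independent copies of $\sum_l\sigma_lz_lz_l'$, with independent standard normal $z_l,z'_l$. We have
$$
\mathbb Ee^{\mathrm i szz'}=(1+s^2)^{-1/2},\qquad\mathbb E[zz'e^{\mathrm i szz'}]=\mathrm i s(1+s^2)^{-3/2}.
$$
Hence $\mathbb E[z_iz_i'\sin(tQ)]=t\sigma_i\varphi(t)^p/(1+\sigma_i^2t^2)$. Now use $\operatorname{sign}Q=\frac2\pi\int_0^\infty\sin(tQ)\,dt/t$, whose partial integrals are uniformly bounded. Since $m_i=p\,\sigma_i^{-1}\mathbb E[Tz_iz_i']$, we obtain (4). ∎

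### B. Proof of Theorem 1

Let $K_t=He^{-tH}$. Then $\int_0^\infty K_t^2\,dt=H/2$ and $\int_0^\infty K_t\Sigma K_t\,dt=HVH$. Therefore
$$
\beta=\int_0^\infty q(K_t)\,dt,\qquad q(K)=2\operatorname{tr}(K^2\Sigma M)-\operatorname{tr}(K\Sigma KM).
$$
In an eigenbasis of $\Sigma$, we have $q(K)=\sum_{i,j}\gamma_{ij}K_{ij}^2$, where
$$
\gamma_{ij}=\tfrac12\big[\sigma_im_i+\sigma_jm_j+(\sigma_i-\sigma_j)(m_i-m_j)\big].
$$
If $\kappa=1$, then $\nu=1$, (5) holds, and all $\gamma_{ij}$ are positive. So assume that $\kappa>1$, which implies $\nu>1$. Rescale $\Sigma$ and $M$ separately so that $\sigma_i\in[1,\kappa]$ and $m_i\in[1,\nu]$. Then
$$
\gamma_{11}=\kappa,\qquad\gamma_{dd}=\nu,\qquad\gamma_{1d}=\kappa+\nu-\tfrac12(\kappa\nu+1).
$$
Both (5) and the inequality $\gamma_{1d}\ge-\sqrt{\kappa\nu}$ are equivalent to
$$
\frac{1+\sqrt{\kappa\nu}}{\sqrt\kappa+\sqrt\nu}\le\sqrt2.\tag{11}
$$

*Sufficiency.* Fix $K\succ0$ and treat the $\sigma_i$ and $m_i$ as free variables in their intervals. Since $q(K)$ is affine in each variable separately, its minimum is attained with every variable at an endpoint.

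At such a point, set $v_i=\sqrt\kappa$ if $(\sigma_i,m_i)=(\kappa,1)$, set $v_i=-\sqrt\nu$ if $(\sigma_i,m_i)=(1,\nu)$, and set $v_i=0$ otherwise. We claim that $\gamma_{ij}\ge v_iv_j$ for all $i,j$.

- If $v_iv_j>0$, equality holds.
- If $v_iv_j<0$, the claim is (11).
- If $v_iv_j=0$, then $(\sigma_i-\sigma_j)(m_i-m_j)\ge0$, so $\gamma_{ij}>0$.

It follows that $q(K)\ge v^\top(K\circ K)v$, where $\circ$ is the entrywise product. By the Schur product theorem, $K\circ K\succ0$. Hence $q(K)>0$ if $v\ne0$. If $v=0$, all $\gamma_{ij}$ are positive and again $q(K)>0$. Thus $\beta>0$.

*Necessity.* Suppose that $\gamma_{1d}<-\sqrt{\kappa\nu}$. Take a unit vector $y$ supported on coordinates $1$ and $d$, with $y_1^2:y_d^2=\sqrt\nu:\sqrt\kappa$. Then $q(yy^\top)$ is a positive multiple of $\sqrt{\kappa\nu}+\gamma_{1d}$, which is negative.

Let $H=yy^\top+\delta I$. In an eigenbasis of $H$, with eigenvalues $\lambda_i$,
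$$
(HVH)_{ij}=\Sigma_{ij}\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}.
$$
As $\delta\downarrow0$, we get $HVH\to\frac12(y^\top\Sigma y)yy^\top$, and so $\beta\to\frac12q(yy^\top)<0$. ∎

### C. Proofs of Corollary 1 and Theorem 4

Normalize $\sigma_1=1$ and put $I_p=\int_0^\infty\varphi^p\,dt$. Integration by parts gives
$$
I_p=p\int_0^\infty\varphi^p\sum_i\frac{\sigma_i^2t^2}{1+\sigma_i^2t^2}\,dt\ \ge\ pr\int_0^\infty\varphi^p\,\frac{t^2}{1+t^2}\,dt.\tag{12}
$$
Hence $m_1\ge\frac{2p}\pi(1-\frac1{pr})I_p$, while $m_d<\frac{2p}\pi I_p$. So $pr\ge2$ implies $m_d<2m_1$. We also have $\Sigma M\succeq m_1\Sigma$, $HVH\succeq0$ and $\operatorname{tr}(HVH)=\frac12\operatorname{tr}(H\Sigma)$. Therefore
$$
\beta\ge(m_1-\tfrac12m_d)\operatorname{tr}(H\Sigma)>0\qquad\text{whenever }pr\ge2.\tag{13}
$$

*Part 1 of the corollary.* Sufficiency is (13) with $p=1$. For $r\in(1,2)$, take $\Sigma=\operatorname{diag}(1,s,\epsilon)$ with $s^2+\epsilon^2=r-1$, and let $\epsilon\downarrow0$. Then $\kappa\to\infty$. By dominated convergence,
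$$
\nu\to\frac{\int\varphi_0\,dt}{\int\varphi_0(1+t^2)^{-1}dt},\qquad\varphi_0=\big[(1+t^2)(1+(r-1)t^2)\big]^{-1/2}.
$$
Since $r-1<1$, the identity in (12), applied to $\varphi_0$, gives $\int\varphi_0<2\int\varphi_0\,t^2/(1+t^2)$. The limit of $\nu$ therefore exceeds $2$, and (5) fails for small $\epsilon$.

*Part 2.* Put $\epsilon=1/\kappa$. The ratio $\nu$ is the mean of the increasing function $(1+t^2)/(1+\epsilon^2t^2)$ under the density proportional to $\varphi(t)/(1+t^2)$. Each intermediate eigenvalue multiplies this density by a decreasing function. By Chebyshev's association inequality, this lowers the mean. Hence $\nu\le\nu_2(\kappa)$, the value in dimension two.

Decreasing $\epsilon$ raises the function being averaged and multiplies the density by an increasing function. So $\nu_2$ is increasing. It is also continuous, with $\nu_2(1)=1$ and $\nu_2(\kappa)\to\infty$. The left side of (11) increases in both $\kappa$ and $\nu$. There is thus a unique $\kappa^\star$ at which equality holds with $\nu=\nu_2(\kappa)$, and Theorem 1 gives both claims.

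To evaluate $\kappa^\star$, substitute $t=\tan\theta$ in (4). This gives $\nu_2=(\mathsf K-\mathsf E)/(\mathsf E-\epsilon^2\mathsf K)$, where $\mathsf K,\mathsf E$ are the complete elliptic integrals of modulus $\sqrt{1-\epsilon^2}$. The left side of (5) is approximately $0.957$ at $\kappa=16$ and $1.047$ at $\kappa=17$.

*Part 3.* If $H$ and $\Sigma$ commute, then $HVH=\frac12H\Sigma$, so $\beta=\frac12\operatorname{tr}(H\Sigma M)>0$.

*Theorem 4.* Since $r\ge1$, (13) applies with $p=2$ to every $\Sigma$. By Lemma 1, each of the finitely many levels below the last is left almost surely.

For the final claim, let $u=\nabla F(w)\ne0$. As $\eta\to0$, each inner product converges to an independent copy of
$$
\langle u+\xi,u+\xi'\rangle=\tfrac14\big(\|2u+\xi+\xi'\|^2-\|\xi-\xi'\|^2\big).\tag{14}
$$
The vectors $\xi+\xi'$ and $\xi-\xi'$ are independent and have the same law. Shifting a centered normal variable strictly increases its square in the stochastic order. Applying this to each eigencoordinate shows that a sum of $p$ copies of (14) is positive with probability greater than $\frac12$. The case $p=2$ proves the claim, and the case $p=1$ shows that $\psi(u)>0$ for $u\neq0$. ∎

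### D. Proof of Theorem 2

Choose coordinates in which $e_1$ is not an eigenvector of $H$, and take $\Sigma=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$. By symmetry, $M=\operatorname{diag}(m_1,m_2,\dots,m_2)$, and $|m_1|\le1$. Then
$$
\beta=m_1(H\Sigma-HVH)_{11}+m_2\sum_{i\ge2}\big(\epsilon H_{ii}-(HVH)_{ii}\big).
$$
As $\epsilon\downarrow0$, the first term stays bounded. The sum tends to $-\int_0^\infty\sum_{i\ge2}(He^{-tH})_{i1}^2\,dt$, which is negative because $He_1$ is not parallel to $e_1$. It remains to show that $m_2\to\infty$.

Write $g_0=(z,\sqrt\epsilon\,y)$ and $g_1=(z',\sqrt\epsilon\,y')$ with standard normal entries, and let $\omega=\langle y,y'\rangle$. Let $\theta,\theta'$ be the angles of $g_0,g_1$ with $e_1$, and put
$$
A=\cos\theta\cos\theta',\qquad D=\sin\theta\sin\theta'\,\frac{|\omega|}{\|y\|\|y'\|}.
$$
The cosine between $g_0$ and $g_1$ is $A+D\operatorname{sign}\omega$. Averaging over $y'\mapsto-y'$ gives
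$$
(d-1)m_2=\frac1{2\epsilon}\,\mathbb E\big[|\omega|\,(f(A+D)-f(A-D))\big].
$$
The difference in brackets is at least the mass that the Stieltjes measure of $f$ gives to $(A-D,A+D)$. That measure is nonzero on $(-1,1)$. By Tonelli's theorem and Fatou's lemma, it suffices to prove that for each $\alpha\in(-1,1)$,
$$
\epsilon^{-1}\,\mathbb E\big[|\omega|\,\mathbf 1\{|A-\alpha|<D\}\big]\to\infty.\tag{15}
$$

In the rest of this proof, positive constants may depend on $\alpha$. Restrict to the event that $\|y\|,\|y'\|\in[1,2]$ and $|\omega|\ge\frac12$. Its probability is positive and independent of $\epsilon$. Restrict also to $C\sqrt\epsilon\le z'\le1$, with $C$ so large that
$$
\cos\theta'\ge\frac{1+|\alpha|}2,\qquad\sin\theta'\ge\frac{\sqrt\epsilon}{2z'}.
$$
As a function of $\zeta=z/\sqrt\epsilon$, the quantity $A=\zeta\cos\theta'/\sqrt{\zeta^2+\|y\|^2}$ is $1$-Lipschitz. It equals $\alpha$ at some $\zeta_0$ that is bounded in terms of $\alpha$ alone. For $|\zeta-\zeta_0|\le1$, $\sin\theta$ is bounded below, so $D\ge c_1\sqrt\epsilon/z'$.

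Thus $|A-\alpha|<D$ on an interval of values of $z$ with probability at least $c_2\epsilon/z'$. Integrating over $z'$ bounds the left side of (15) below by $c_3\ln(1/(C\sqrt\epsilon))$, which diverges. ∎

### E. Proof of Theorem 3

We showed after (14) that $\psi(u)>0$ for $u\ne0$. Also, $\psi$ is Lipschitz, $\psi(0)=0$, and $\psi(u)\to1$ as $\|u\|\to\infty$. Along the flow,
$$
e^{-Lt}\|\nabla F(w_0)\|\le\|\nabla F(w(t))\|\le e^{-ct}\|\nabla F(w_0)\|.
$$
These facts give all the claims about $a$. Write $a(s)=\int_0^s\psi(\nabla F(w(t)))\,dt$.

Let $T_j=\operatorname{sign}\langle\hat g_j,\hat g_{j+1}\rangle$, and let $S_J=-\sum_{j<J}T_j$ be the counter at the first level. Put $\rho_j=\mathbb E[T_j\mid\xi_0,\dots,\xi_j]$. With $\Phi$ the standard normal distribution function,
$$
\rho_j=2\Phi\left(\frac{\langle\hat g_j,\nabla F(w_{j+1})\rangle}{(\hat g_j^\top\Sigma\hat g_j)^{1/2}}\right)-1,
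$$
so $|\rho_j|\le C\|x_{j+1}\|$. By (7),
$$
\sum_{j<J}\mathbb E\rho_j^2\le C(\eta^{-1}+\eta J).\tag{16}
$$
Let $\tilde w_j$ be the stationary chain driven by the same noise. We decompose
$$
T_j=(T_j-\rho_j)+(\rho_j-\Psi(w_j))+(\Psi(w_j)-\Psi(\tilde w_j))+\Psi(\tilde w_j)
$$
and sum each term over $j<J$, for $J\le t_0\eta^{-2}$ with $t_0$ fixed.

*First and second terms.* Each is a sequence of bounded martingale differences. The first has conditional variance $1-\rho_j^2$. By (16) and the martingale functional central limit theorem [16], its partial sums converge to standard Brownian motion when space is scaled by $\eta$ and time by $\eta^2$. By (16) and Doob's inequality, the scaled partial sums of the second term tend uniformly to zero in probability.

*Third term.* By (10) and contraction, it is at most $C(1-\eta c)^j\|w_0-\tilde w_0\|$ in absolute value. On bounded intervals of $\eta j$, Doob's and Gronwall's inequalities give $w_j-w(\eta j)\to0$ and $\tilde w_j\to w^\star$ uniformly in probability. Moreover, $\Psi\to\psi\circ\nabla F$ pointwise as $\eta\to0$, and hence locally uniformly by (10). Therefore
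$$
\sup_{J\ge0}\Big|\eta\sum_{j<J}(\Psi(w_j)-\Psi(\tilde w_j))-a(\eta J)\Big|\to0\quad\text{in probability}.\tag{17}
$$

*Fourth term.* Its mean is $-\eta\beta+O(\eta^{3/2})$. For $i<j$, we have $\|\partial\tilde w_j/\partial\xi_i\|\le\eta(1-\eta c)^{j-1-i}$, and these bounds sum to at most $1/c$ over either index. By (7) and (10), $\mathbb E\|\nabla\Psi(\tilde w_j)\|^2\le C\eta$. The Gaussian Poincaré inequality and Cauchy–Schwarz then give
$$
\operatorname{Var}\sum_{j\in\mathcal I}\Psi(\tilde w_j)\le C\eta|\mathcal I|
$$
for every interval $\mathcal I$.

We use the Rademacher–Menshov inequality [17]. It states that if every interval sum has second moment at most $v$ times its length, then the largest of the first $N$ partial sums has second moment at most $vN\log_2^2(2N)$. Thus
$$
\mathbb E\max_{J\le N}\Big|\sum_{j<J}(\Psi(\tilde w_j)-\mathbb E_\pi\Psi)\Big|^2\le C\eta N\log^2(2N).\tag{18}
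$$

Combining the four terms, uniformly for $J\le t_0\eta^{-2}$,
$$
\eta S_J=-a(\eta J)+\beta\eta^2J+B^\eta(\eta^2J)+o_{\Pr}(1),\qquad B^\eta\Rightarrow B.\tag{19}
$$

*Early times.* A switch at $J$ requires $J\ge\max(h,b)$, which tends to infinity. With probability tending to one, $\Psi(w_j)$ exceeds a fixed positive constant for all $j\le1/\eta$. Azuma's inequality for the two martingales, summed over $J\ge\max(h,b)$, then shows that a switch before $1/\eta$ has probability $o(1)$.

For $1/\eta\le J\le\delta\eta^{-2}$, we have $a(\eta J)\ge a(1)>0$. By (19), the limiting probability of a switch in this range tends to zero with $\delta$.

*Times of order $\eta^{-2}$.* For $J\ge\delta\eta^{-2}$, the burn-in is over, $\eta h\to0$, and $a(\eta J)\to a$. The first passage time above $a$ is almost surely a continuous functional of the path $B_t+\beta t$. So (19) gives the stated convergence in law.

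*Late times.* Suppose that $\beta<0$. Consider the blocks $N\le J\le2N$, where $N=2^i\lceil t_0\eta^{-2}\rceil$ for $i\ge0$. On such a block, the stationary mean contributes at most $-|\beta|\eta N/2$ to $S_J$. By (17), the third term contributes at most $(a+1)/\eta$ in absolute value on all blocks, with probability $1-o(1)$. For large $t_0$, this is less than $|\beta|\eta N/4$.

By Doob's inequality and (18), the maximum of the remaining terms on the block has second moment at most $CN(1+\eta\log^2(4N))$. Chebyshev's inequality, summed over $i$, gives
$$
\limsup_{\eta\to0}\Pr(t_0\eta^{-2}<\tau<\infty)\le C/t_0.
$$
Letting $t_0\to\infty$, we conclude that
$$
\Pr(\tau<\infty)\to\Pr\Big(\sup_{t\ge0}(B_t+\beta t)\ge a\Big)=e^{-2|\beta|a}.\qquad∎
$$
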